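# The Noise Threshold of Hidden Convexity in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voss, Belkin and Rademacher showed that the clusters of an ideal spectral embedding are exactly the local maxima of an averaged contrast function $g$, provided that $g(\sqrt t)$ is strictly convex. We determine how far this theorem extends to perturbed embeddings, measuring noise by the squared sine of the largest principal angle to the ideal embedding. For $k$ clusters of comparable size, the most noise that such a contrast can tolerate is
$$\frac{c_*+o(1)}{\ln k},\qquad c_*=\tfrac92\ln3-4\ln2-1=1.171\ldots$$
Above this level, every contrast has, on some embedding, a strict local maximum almost orthogonal to all clusters. Below it, an explicit contrast always has exactly one pair of local maxima per cluster. The logarithmic barrier also occurs for normalized Laplacians of nearly disconnected graphs.

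The obstruction is that a contrast has a fixed scale. We give an objective that adapts its scale to each direction, and show that it has no spurious maxima at a constant noise level, whatever the number and sizes of the clusters.

**keywords:** spectral clustering, contrast functions, spurious maxima, sharp thresholds

## 1 Introduction

Multiway spectral clustering embeds the vertices of a similarity graph as points $x_1,\dots,x_n\in\mathbb R^k$ and then groups these points. For the grouping step, Voss, Belkin and Rademacher [1] proposed maximizing
$$F_g(u)=\frac1n\sum_{i=1}^n g(|u\cdot x_i|)$$
over the unit sphere. If the graph has $k$ connected components and $h(t)=g(\sqrt t)$ is strictly convex, the local maxima are precisely the $k$ cluster directions and their negatives.

That theorem does not distinguish one admissible contrast from another. Its authors observe informally that more convexity separates clusters better but makes the objective more sensitive to perturbation. We find the exact value of this tradeoff.

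The reason for a barrier is simple. A direction that mixes $m$ equal clusters has squared projections near $t=k/m$. What keeps it from being a local maximum is the curvature $th''(t)$ at this one scale. A perturbation, however, can move points to any scale, so its effect is governed by the total increase of $h'$. That increase equals $\int th''(t)\,d\ln t$. A contrast must therefore divide a fixed amount of curvature among about $\ln k$ scales.

Our main result makes this argument sharp (Theorems 5 and 6). The lower bound covers all admissible contrasts, including nonsmooth ones and ones that depend on $k$ and $n$. By comparison, the five contrasts listed in [1] tolerate noise at most $O(k^{-1/2})$, and three of them tolerate none. We then remove the logarithm by passing from convex to quasiconvex maximization (Theorem 11).

The closest earlier work is that of Belkin, Rademacher and Voss [2], who analyze gradient iteration when the gradient of the objective is perturbed, with bounds polynomial in the dimension. Auddy and Yuan [3] treat orthogonally decomposable tensors under noise in the tensor spectral norm. Neither paper optimizes over contrasts for a given perturbation of the embedding. Our noise measure is that of Sinop [4], whose combinatorial rounding algorithm tolerates constant noise $\epsilon$ and has error $O(\sqrt\epsilon)$. Macgregor and Sun [5] give guarantees independent of $k$ for approximate global minimizers of the $k$-means objective. Thus the logarithm is a cost of using a fixed contrast, and is not inherent in the clustering problem. Objectives of the same form are used to find sparse vectors in subspaces, mostly under random models [6]. Our results concern the set of local maxima; we do not analyze running times or random initialization.

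Section 2 contains the two lemmas behind the lower bounds, and Section 3 defines the perturbation model. Section 4 gives the threshold, Section 5 the adaptive objective, and Section 6 the graph examples. The proofs of the positive results are deferred to Section 7.

## 2 Hidden Convexity and Spurious Maxima

In this section we give a criterion for a direction to be a local maximum. We then show that every contrast has a scale at which the criterion is easy to meet.

*Notation.* Vectors in $\mathbb R^n$ are functions on $V=[n]$, and are multiplied pointwise. We write $\mathbb E$ for the average over $V$, and set $\langle f,v\rangle=\mathbb E[fv]$ and $\|f\|^2=\langle f,f\rangle$. As in [1], the matrix $X$ with rows $x_i$ has orthogonal columns of Euclidean length $\sqrt n$. The map $u\mapsto Xu$ is then an isometry onto the column space $\mathcal X$. We call $\mathcal X$ the *embedding* and study
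$$F_g(f)=\mathbb E\,g(|f|)=\mathbb E\,h(f^2)$$
on its unit sphere $\mathbb S(\mathcal X)$. The letter $C$ denotes absolute constants.

**Definition 1.** A contrast $g:[0,\infty)\to\mathbb R$ is *admissible* if it is continuous and $h(t)=g(\sqrt t)$ is strictly convex. We write $h'$ for the right derivative, allowing $h'(0)=-\infty$. A point $t>0$ is *regular* if $h'$ is differentiable at $t$.

Almost every point is regular (Fact 19). For $0<t\le T$ we put
$$D=h'(t)-h'(0)\in(0,\infty],\qquad U=h'(T)-h'(t)\in[0,\infty). \tag{1}$$

### 2.1 A Criterion for Local Maxima

**Lemma 2.** *Let $g$ be admissible, let $t\le T$ be regular, and let $f\in\mathbb S(\mathcal X)$. Suppose that $V$ is partitioned into sets $V_0,V_1,V_2$ on which $f^2=0$, $f^2=t$ and $f^2>T$ respectively. Suppose that every unit $v\in\mathcal X$ orthogonal to $f$ vanishes on $V_2$ and satisfies $\mathbb E[v^2\mathbf 1_{V_0}]\ge\omega_0\ge0$. Put $\omega_2=\mathbb E[f^2\mathbf 1_{V_2}]$. If*
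$$2th''(t)<\omega_0D+\omega_2U, \tag{2}$$
*where $0\cdot\infty=0$, then $f$ is a strict local maximum of $F_g$.*

*Proof.* Adding a linear function to $h$ changes $F_g$ by a constant on the sphere, so we may assume $h'(t)=0$. Choose a finite $D'\in(0,D)$ that still satisfies (2) in place of $D$. Every point near $f$ has the form $f_s=\sqrt{1-s^2}f+sv$ with $v$ as in the statement. As $s\to0$, uniformly in $v$,
$$h(f_s^2)-h(f^2)\le\begin{cases}-D's^2v^2&\text{on }V_0,\\ 2th''(t)s^2v^2+o(s^2)&\text{on }V_1,\\ -Us^2f^2&\text{on }V_2.\end{cases}$$
The first line uses $h'(0)<-D'$. The second uses Fact 19 and $f_s^2-t=2sfv+O(s^2)$. The third uses $f_s^2=(1-s^2)f^2\ge T$. Averaging gives
$$F_g(f_s)-F_g(f)\le s^2\big(2th''(t)-\omega_0D'-\omega_2U+o(1)\big),$$
which is negative for small $s\ne0$. ∎

### 2.2 Every Contrast Has a Weak Scale

We will see that noise $\epsilon$ can produce $\omega_0\approx(1+r)^2\epsilon$ and $\omega_2\approx(1-r^2)\epsilon$ simultaneously, for any $r\in(0,1)$. For $y\in[0,1]$ we therefore define
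$$\Phi(y)=\sup_{0<r<1}\big[(1+r)^2y+(1-r^2)(1-y)\big]=\begin{cases}\dfrac{(1-y)^2}{1-2y},&y\le\frac13,\\[2mm] 4y,&y\ge\frac13.\end{cases}$$
The extremal values of $r$ are $y/(1-2y)$ and $1$ respectively. The function $\Phi$ is Lipschitz, takes values in $[1,4]$, and satisfies
$$\int_0^1\frac{2\,dy}{\Phi(y)}=4\ln\tfrac32-1+\tfrac12\ln3=c_*. \tag{3}$$

**Lemma 3.** *Let $g$ be admissible, $0<t_0<t_1\le T$, and $c>c_*$. There are a regular $t\in(t_0,t_1)$ and an $r\in(0,1)$ such that*
$$2th''(t)<\frac{c}{\ln(t_1/t_0)}\big[(1+r)^2D+(1-r^2)U\big].$$

*Proof.* If $h'(0)=-\infty$, any regular $t$ works. Otherwise put $H=h'(T)-h'(0)$ and $y(s)=(h'(e^s)-h'(0))/H$. At a regular point $t=e^s$ we have $D=Hy$, $U=H(1-y)$ and $th''(t)=Hy'$.

If the lemma fails, then $2y'\ge c\,\Phi(y)/\ln(t_1/t_0)$ almost everywhere on $[\ln t_0,\ln t_1]$. By Fact 19, the nondecreasing function $s\mapsto\int_0^{y(s)}2/\Phi$ then increases by at least $c$ on this interval. This contradicts (3). ∎

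## 3 Perturbed Clustering Problem Statement

Let $S_1,\dots,S_k$ partition $V$, with $k\ge2$. The *weights* are $w_j=|S_j|/n$, and the *imbalance* is $\rho=\max_jw_j/\min_jw_j$. The cluster directions $z_j=w_j^{-1/2}\mathbf 1_{S_j}$ form an orthonormal basis of the ideal embedding $\mathcal Z$. We write $\bar f$ for the orthogonal projection of $f$ onto $\mathcal Z$, which averages $f$ over each cluster.

**Definition 4.** A $k$-dimensional embedding $\mathcal X$ has *noise at most $\epsilon$* if $\|f-\bar f\|^2\le\epsilon\|f\|^2$ for all $f\in\mathcal X$.

The noise is the squared sine of the largest principal angle between $\mathcal X$ and $\mathcal Z$. It is the quantity controlled by the Davis–Kahan theorem [7], to which [1] appeals for graphs that are not exactly disconnected. We ask how large $\epsilon$ can be if the local maxima of the objective are to remain near the directions $\pm z_j$.

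## 4 The Threshold for a Fixed Contrast

**Theorem 5.** *For every $c>c_*$ there are $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $N\ge k^2$, and let $g$ be any admissible contrast. There is an embedding of $k$ clusters of size $N$, with noise at most $c/\ln k$, on which $F_g$ has a strict local maximum $f$ satisfying*
$$\max_j\langle f,z_j\rangle^2\le2k^{-\gamma}.$$

The constant cannot be lowered.

**Theorem 6.** *Fix $0<c<c_*$ and $\rho_0\ge1$. There are admissible contrasts $g_k$ and numbers $\delta_k\to0$ such that the following holds for large $k$. On every embedding of $k$ clusters with imbalance at most $\rho_0$ and noise at most $c/\ln k$, the function $F_{g_k}$ has exactly $2k$ local maxima, one within distance $\delta_k$ of each $\pm z_j$.*

Theorem 6 is proved in Section 7.3.

### 4.1 The Lower Bound

**Construction 7.** Take $k$ equal clusters and call the first $m$ *active*. Split each active cluster into three parts, containing fractions $\theta$, $1-\theta-\zeta$ and $\zeta$ of its vertices. Given $B,R\ge1$, define $\phi$ and $\chi$ to be zero on inactive clusters and as follows on active ones.

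| fraction | $\theta$ | $1-\theta-\zeta$ | $\zeta$ |
|---|---|---|---|
| $\phi$ | $0$ | $1$ | $R$ |
| $\chi$ | $B$ | $1$ | $0$ |

Let $\mathcal Z_0$ consist of the mean-zero elements of $\mathcal Z$ supported on active clusters, and put
$$\mathcal X=\operatorname{span}(\phi)\oplus\{\chi a:a\in\mathcal Z_0\}\oplus\operatorname{span}(z_j:j>m).$$

The three summands are orthogonal, and so are their projections onto $\mathcal Z$. It therefore suffices to bound the noise in each summand. The squared sine of the angle between vectors $v$ and $a$ is at most $\|v-a\|^2/\|a\|^2$. Comparing $\phi$ with the indicator of the active clusters, and $\chi a$ with $a$, shows that the noise is at most
$$\max\{\theta+\zeta(R-1)^2,\ \theta(B-1)^2+\zeta\}. \tag{4}$$

Put $f=\phi/\|\phi\|$ and $x=\zeta(R^2-1)$. The vectors of $\mathcal X$ orthogonal to $f$ are those of the last two summands, and they vanish on the third part of each active cluster. Hence $f$ has the form required in Lemma 2 whenever $t\le T<tR^2$, with
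$$t=\frac{k}{m(1-\theta+x)},\qquad \omega_0=\frac{\theta B^2}{1+\theta B^2},\qquad\omega_2\ge\frac{x}{1+x}. \tag{5}$$
By symmetry and Bessel's inequality, $\langle f,z_j\rangle^2\le1/m$ for all $j$.

*Proof of Theorem 5.* Choose $c_*<c_1<c_2<c$, and choose $\gamma>0$ with $c_1(1-\gamma)>c_*$. For large $k$, Lemma 3 with $T=k$ gives a regular $t\in(2,k^{1-\gamma})$ and an $r\in(0,1)$ such that
$$2th''(t)<\frac{c_1}{\ln k}\big[(1+r)^2D+(1-r^2)U\big]. \tag{6}$$

Put $\epsilon=c_2/\ln k$ and $\zeta=1/N$. Let $\theta$ be $r^2\epsilon$ rounded up to a multiple of $1/N$, and set
$$B=1+\sqrt{\epsilon/\theta},\qquad x_0=(1-r^2)\epsilon+1/k.$$
Let $m$ be the largest even integer with $k/(mt)\ge1-\theta+x_0$. Then $k^\gamma/2\le m<k$. The first equation of (5) holds for some $x$ with $x_0\le x\le x_0+O(k^{-\gamma})$. We take $R^2=1+xN$, which exceeds $k$.

Since $\zeta(R-1)^2\le x$, the noise is at most $\epsilon+O(k^{-\gamma})\le c/\ln k$ by (4). Since $\theta B^2=(\sqrt\theta+\sqrt\epsilon)^2$, we also have
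$$\omega_0\ge(1-o(1))(1+r)^2\epsilon,\qquad\omega_2\ge(1-o(1))(1-r^2)\epsilon.$$
These estimates are uniform in $g$, $t$, $r$ and $N$. As $c_2>c_1$, inequality (6) implies (2) for large $k$, and Lemma 2 applies. ∎

### 4.2 Unequal Clusters

Small clusters force a contrast to cover many scales even when $k$ is fixed.

**Corollary 8.** *Fix $c>c_*$ and let $w$ be sufficiently small. For every admissible $g$ there is an embedding of three clusters of weight at least $w$, with noise at most $c/\ln(1/w)$, on which $F_g$ has a strict local maximum with $\max_j\langle f,z_j\rangle^2\le1/2$.*

*Proof.* Run the preceding proof with $k=\lfloor1/w\rfloor$ and a constant in $(c_*,c)$. Merge the active clusters into two equal groups and the inactive clusters into a third. Let $a$ equal $1$, $-1$ and $0$ on these groups. Restrict to the span of $\phi$, $\chi a$ and the indicator of the third group. On this subspace, averaging over groups agrees with averaging over the original clusters, so the noise does not increase. The point $f$ remains a strict local maximum, and has equal inner products with the first two cluster directions. ∎

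A truncated entropy attains this order for all weights. The proof is in Section 7.3.

**Proposition 9.** *Suppose that all weights are at least $w$, where $w\le1/3$, and let*
$$g(y)=(1+y^2)\ln(1+y^2)-w^{-1}(1+wy^2)\ln(1+wy^2).$$
*At noise $\epsilon$, every local maximum of $F_g$ satisfies $\max_j\langle f,z_j\rangle^2\ge1-C\sqrt{\epsilon\ln(1/w)}$.*

## 5 Choosing the Scale from the Data

Lemma 3 finds a weak scale because the same contrast is used in every direction. We now let each direction select its own scale.

**Construction 10.** For $\sigma>0$, let $g_\sigma(y)=y^4/(y^2+\sigma)$, which is admissible. For a unit vector $f$, the value $F_{g_\sigma}(f)$ decreases strictly from $1$ to $0$ as $\sigma$ grows. Define $\Sigma(f)$ as the unique solution of
$$\mathbb E\,\frac{f^4}{f^2+\Sigma(f)}=\frac12.$$

Defining a scale by such an equation is the idea of an M-estimator of scale [8], and Li and Chen [9] used such estimators as projection indices.

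The function $\Sigma$ is smooth by the implicit function theorem, and $\Sigma(z_j)=1/w_j$. The condition $\Sigma(f)\le\sigma$ is equivalent to $F_{g_\sigma}(f)\le1/2$, so $\Sigma$ is a quasiconvex function of $f^2$. The same equivalence shows that
$$f\text{ is a local maximum of }\Sigma\iff f\text{ is a local maximum of }F_{g_\sigma}\text{ for }\sigma=\Sigma(f). \tag{7}$$

**Theorem 11.** *There are absolute constants $\epsilon_0,C>0$ such that the following hold on every embedding with noise at most $\epsilon$.*

1. *If $\epsilon\le\epsilon_0$, every local maximum of $\Sigma$ is within squared distance $C\epsilon$ of some $\pm z_j$.*
2. *If $\epsilon\le\epsilon_0/\rho$, there is exactly one such local maximum for each of the $2k$ vectors $\pm z_j$.*

The proof is in Section 7.4.

In the second case, let $f_j$ be the maximum near $z_j$, and assign vertex $i$ to a cluster maximizing $|f_j(i)|$, as in [1]. If $i\in S_j$ is assigned to $l\ne j$, then $(f_j(i)-z_j(i))^2+f_l(i)^2\ge1/(2w_j)$. Summing shows that the misclassified fraction of a cluster, averaged over the $k$ clusters, is at most $2C\epsilon$.

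The dependence on $\rho$ in the second statement is necessary.

**Example 12.** Let $S_1$ be a largest cluster and $S_2$ a smallest, with $|S_2|$ even. Let $a$ equal $1$ on half of $S_2$, $-1$ on the other half, and $0$ elsewhere. The embedding spanned by $\mathbf 1_{S_1}+a,z_2,\dots,z_k$ has noise $1/(1+\rho)$. On it, neither $\Sigma$ nor any admissible $F_g$ has exactly one local maximum in a ball centered at $z_1$.

Indeed, negating the coefficient of any $z_j$ with $j\ge2$ preserves both the objective and the ball. A unique maximum $f$ would therefore be proportional to $\mathbf 1_{S_1}+a$. Then $f^2$ is constant on its support $S_1\cup S_2$. By Jensen's inequality, moving toward $z_2$ strictly increases every admissible $F_g$. By (7), $f$ is not a local maximum of $\Sigma$ either.

## 6 Graph Examples

The constant $c_*$ refers to arbitrary perturbations of the embedding. We now show that failure at order $1/\ln k$ also occurs for nearly disconnected graphs. We use the symmetric normalized Laplacian $L_{\rm sym}$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and allow self-loops.

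**Theorem 13.** *For all large $k$ and every admissible $g$, there is a weighted graph with $k$ equal clusters such that:*

1. *$\lambda_{k+1}=1$, while $\lambda_k$, the conductance of each cluster, and the noise of the $L_{\rm sym}$ embedding are all at most $C/\ln k$;*
2. *$F_g$ has a local maximum with $\max_j\langle f,z_j\rangle^2\le Ck^{-1/2}$.*

For large $k$, Theorem 11 shows that $\Sigma$ enumerates the clusters of these same graphs.

**Construction 14.** Let $Y$ be a nonnegative $n\times k$ matrix of rank $k$ with positive row sums $\delta_i$. Put $\nu_j=\sum_i\delta_iy_{ij}$, and give the pair $i,i'$ the weight
$$a_{ii'}=\delta_i\delta_{i'}\sum_j\frac{y_{ij}y_{i'j}}{\nu_j}.$$

These weights have the form of a degree-corrected mixed membership model [10]. Vertex $i$ has degree $\delta_i^2$, so $I-L_{\rm sym}=Y\operatorname{diag}(\nu)^{-1}Y^T$. The embedding is thus the column space of $Y$, and $\lambda_{k+1}=1$.

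Call a vertex of $S_j$ *pure* if its row is the coordinate vector $\mathbf e_j$, and let $n_j$ be the number of such vertices. Since $Y^TY\succeq\operatorname{diag}(n_j)$,
$$\lambda_k\le\max_j(1-n_j/\nu_j). \tag{8}$$

We use two choices of $Y$. In both, the clusters have size $N$, the first $m$ are active, and all vertices not mentioned are pure.

*Hubs.* Give one vertex of each active cluster the row $(R/m)(\mathbf e_1+\dots+\mathbf e_m)$, where $R^2=1+xN$. The embedding is that of Construction 7 with $\theta=0$ and $\zeta=1/N$. Each active cluster has volume $\nu_j=(1+x)N$.

*Bridges.* Let $m$ be even, and divide the active clusters into equal groups $J_+$ and $J_-$. In each active cluster $j$, give a fraction $\theta$ of the vertices rows $\mathbf e_j+\mathbf e_{j'}$, with $j'$ distributed evenly over the opposite group. Each active cluster has volume $\nu_j=(1+3\theta)N$.

For bridges, let $f$ be the unit vector along $Y(\mathbf 1_{J_+}-\mathbf 1_{J_-})$. Then $f^2=t=k/(m(1-\theta))$ on pure active vertices, and $f=0$ elsewhere. For $v=Yu$, write $A=\sum_{j\le m}u_j^2$ and $u_\pm=\sum_{j\in J_\pm}u_j$. The pure active vertices and the bridges contribute
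$$\frac{(1-\theta)A}{k}\qquad\text{and}\qquad\frac\theta k\Big(2A+\frac{8u_+u_-}{m}\Big)$$
to $\|v\|^2$. If $v\perp f$ then $u_+=u_-$, so we may take $\omega_0=\theta$ and $V_2=\emptyset$ in Lemma 2. Also, $v$ has squared distance $\theta A/k$ from $\sum_ju_j\mathbf 1_{S_j}$, so the noise is at most $\theta/(1-\theta)$.

*Proof of Theorem 13.* Apply Lemma 3 with $c=5/4$ and $T=k$. It gives a regular $t\in(2,\sqrt k)$ with
$$2th''(t)<\frac3{\ln k}(4D+U)\le\frac{15}{\ln k}\max(D,U).$$

If $U\ge D$, use hubs with $N=k^2$. Let $m$ be the largest integer with $x:=k/(mt)-1\ge16/\ln k$. Then $x=O(1/\ln k)$, $R^2>k$ and $\omega_2\ge15/\ln k$, so Lemma 2 applies.

If $D>U$, use bridges. Let $m$ be the smallest even integer with $\theta:=1-k/(mt)\ge15/\ln k$. Then $\theta=O(1/\ln k)$ and (2) holds. The number $\theta$ may be irrational. However, Lemma 2 holds unchanged when the finitely many row types carry real probability masses, and $F_g(Yu/\|Yu\|)$ is continuous in $(u,\theta)$. By Fact 20, a sufficiently close rational $\theta$ gives a local maximum as close to $f$ as we wish. Choose $N$ to clear denominators.

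In both cases $\sqrt k/2\le m\le k$ and $\langle f,z_j\rangle^2\le1/m$, which proves the second statement. The noise bounds were given above, and (8) bounds $\lambda_k$. Finally, the weights among the pure vertices of $S_j$ sum to $n_j^2/\nu_j$. This is a $1-O(1/\ln k)$ fraction of the volume of $S_j$, which bounds the conductance. ∎

The same graphs, with $m=2$, apply to the contrasts listed in [1]. Each has a strict local maximum with $\max_j\langle f,z_j\rangle^2\le1/2$ at the level shown.

| contrast | graph | reason that (2) holds | noise and $\lambda_k$ |
|---|---|---|---|
| $y^p$, $p>2$ | hubs | $U$ is unbounded as $N\to\infty$ | arbitrarily small |
| $-y$ | bridges | $D=\infty$ | arbitrarily small |
| $-1/(1+e^{-y})$ | bridges | $D=\infty$ | arbitrarily small |
| $e^{-y^2}$ | bridges | $th''(t)=te^{-t}$ | $O(ke^{-k/2})$ |
| $-\ln\cosh y$ | bridges | $th''(t)\le1/(4\sqrt t)$ | $O(k^{-1/2})$ |

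The last two rows use that $t\ge k/2$ and that $D$ is bounded below. We have given $\ln\cosh$ the sign that makes it admissible.

## 7 Maxima Structure Under Perturbation

We now prove the positive results. Section 7.1 converts the optimality conditions on $\mathcal X$ into inequalities on the hidden simplex of [1]. Section 7.2 treats existence and uniqueness near a cluster direction. Sections 7.3 and 7.4 apply these tools.

**Assumption 15.** The embedding has noise at most $\epsilon$. The contrast is given by $h(t)=\int_0^t\psi(\ln r)\,dr$, where $\psi\in C^1(\mathbb R)$, both $\psi$ and $\psi'$ vanish at $-\infty$, and
$$0<\psi<\Lambda,\qquad0<\psi'\le K,\qquad1\le K\le\Lambda^{1/4},\qquad\epsilon\le\min(1/8,\,2/\Lambda).$$

We make this assumption in Sections 7.1 and 7.2. The even extension of $g$ is then $C^2$, with
$$0\le\tfrac12g''(y)=\psi(\ln y^2)+2\psi'(\ln y^2)\le\Gamma:=\Lambda+2K.$$
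For $f\in\mathbb S(\mathcal X)$, the vector $g'(\bar f)$ is orthogonal to $f-\bar f$, so Taylor's theorem gives
$$0\le F_g(f)-F_g(\bar f)\le\Gamma\epsilon. \tag{9}$$
Each $a\in\mathcal Z$ is the projection of a unique $\hat a\in\mathcal X$, and $\|\hat a-a\|^2\le\frac{\epsilon}{1-\epsilon}\|a\|^2$.

### 7.1 Necessary Conditions for a Maximum

For $f\in\mathbb S(\mathcal X)$, define
$$p_j=\langle f,z_j\rangle^2,\qquad s_j=\ln\frac{p_j}{w_j},\qquad\kappa_j=\min_{|s-s_j|\le\ln4}\psi'(s),\qquad\mu=\mathbb E[f^2\psi(\ln f^2)],$$
with $\kappa_j=0$ when $p_j=0$. Note that $1-\epsilon\le\sum_jp_j\le1$. The *mass* of a set of clusters is the sum of its $p_j$.

**Proposition 16.** *Let $f$ be a local maximum of $F_g$. Then*
$$\sum_jp_j(\psi(s_j)-\mu)^2\le CK\epsilon\Lambda. \tag{10}$$
*Moreover, for every $\xi\in\{\pm1\}^k$, with $\tau=\sum_j\xi_jp_j$,*
$$2\sum_j\kappa_jp_j(\xi_j-\tau)^2\le\epsilon\Lambda\big(\Phi(\mu/\Lambda)+C\Lambda^{-1/4}\big). \tag{11}$$

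*Proof.* Put $e=f-\bar f$, $q=\psi(\ln f^2)-\mu$, $q_0=\psi(\ln\bar f^2)-\mu$ and $\kappa=\psi'(\ln f^2)$. Differentiating along great circles gives
$$\mathbb E[fqv]=0\quad(v\in\mathcal X),\qquad\mathbb E[(q+2\kappa)v^2]\le0\quad(v\in\mathcal X,\ v\perp f). \tag{12}$$
By the mean value theorem,
$$\min(|f|,|\bar f|)\,|q-q_0|\le2K|e|. \tag{13}$$
Together with $|q-q_0|\le\Lambda$, this implies
$$|f|\,|q-q_0|\le3\Lambda|e|,\qquad|f\bar f|\,|q-q_0|\le2K|e|(|\bar f|+|e|).$$

*First order.* Let $a=\bar fq_0\in\mathcal Z$ and $Q=\|a\|$, so that $Q^2$ is the left side of (10). We have
$$\|fq\|\le Q+\|eq_0\|+\|f(q-q_0)\|\le Q+4\Lambda\sqrt\epsilon.$$
Use $v=\hat a$ in the first condition of (12). Since $\mathbb E[fq_0a]=Q^2$,
$$\begin{aligned}Q^2&=-\mathbb E[fq(\hat a-a)]-\mathbb E[f\bar fq_0(q-q_0)]\\&\le\sqrt{2\epsilon}\,Q(Q+4\Lambda\sqrt\epsilon)+2K(Q\sqrt\epsilon+\Lambda\epsilon).\end{aligned}$$
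Now $\sqrt{2\epsilon}\le1/2$, and both $\epsilon\Lambda$ and $K\sqrt\epsilon$ are at most $\sqrt{2K\epsilon\Lambda}$. Solving the quadratic inequality gives (10).

*Second order.* Regard $\xi$ as an element of $\mathcal Z$, and put
$$v=\widehat{\xi\bar f},\qquad d=\xi v-\bar f,\qquad v_0=v-\langle v,f\rangle f.$$
Then $v^2=(\bar f+d)^2$ and $\|d\|^2\le\epsilon/(1-\epsilon)$. Both $\mathbb E[fqv]$ and $\mathbb E[f^2q]$ vanish. Hence the second condition of (12), applied to $v_0$, gives
$$2\,\mathbb E[\kappa v_0^2]\le\mathbb E[(f^2-v^2)q]. \tag{14}$$

We bound the right side pointwise. Let $\alpha=\max(\Lambda-\mu,2\mu)$ and $\beta=\alpha\mu/(\alpha-\mu)$. Then
$$-\beta\le-\mu\le q\le\alpha,\qquad\frac1\alpha+\frac1\beta=\frac1\mu,\qquad\alpha+\beta=\Lambda\,\Phi(\mu/\Lambda).$$
Put $\eta=\frac12\Lambda^{-1/4}$ and $W=\{|f|<\eta|\bar f|\}$.

Outside $W$ we use
$$(f^2-v^2)q=2\bar fq(e-d)+(e^2-d^2)q\le2|\bar fq|(|e|+|d|)+\alpha e^2+\beta d^2.$$
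By (10) and (13), $\|\bar fq\mathbf 1_{V\setminus W}\|\le Q+2K\sqrt\epsilon/\eta\le C\Lambda^{3/4}\sqrt\epsilon$. So the first term on the right contributes at most $C\epsilon\Lambda^{3/4}$.

On $W$ we have $|\bar f|\le|e|/(1-\eta)$. Thus $|f|\le2\eta|e|$ and $|v|\le(|e|+|d|)/(1-\eta)$. The Cauchy–Schwarz inequality gives $\mu(|e|+|d|)^2\le\alpha e^2+\beta d^2$. Therefore
$$(f^2-v^2)q\le\Lambda f^2+\mu v^2\le4\eta^2\Lambda e^2+(1-\eta)^{-2}(\alpha e^2+\beta d^2).$$

Averaging the two bounds in (14), and using $\epsilon\le2/\Lambda$, yields
$$2\|\sqrt\kappa\,v_0\|^2\le\epsilon\Lambda\,\Phi(\mu/\Lambda)+C\epsilon\Lambda^{3/4}. \tag{15}$$

Finally, $\langle v,f\rangle=\tau+O(\epsilon)$, so $\|v_0-(\xi-\tau)\bar f\|\le C\sqrt\epsilon$. Let $G=\{|e|\le|\bar f|/2\}$. We have $\kappa\ge\kappa_j$ on $G\cap S_j$, and $\|\bar f\mathbf 1_{V\setminus G}\|\le2\sqrt\epsilon$. Consequently
$$\Big(\sum_j\kappa_jp_j(\xi_j-\tau)^2\Big)^{1/2}\le\|\sqrt\kappa\,v_0\|+C\sqrt{K\epsilon}.$$
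Squaring and applying (15) proves (11). ∎

We will use two choices of signs.

* *Balanced signs.* Choosing each sign to oppose the current partial sum gives $|\tau|\le\max_jp_j$.
* *Isolating signs.* Taking $\xi_j=1$ and all other signs negative gives $\tau\le p_j$. Then (11) implies
$$\kappa_jp_j(1-p_j)^2\le C\epsilon\Lambda. \tag{16}$$

### 7.2 Maxima Near a Cluster Direction

Put $\gamma=1/(4\rho)$ and $f_j^0=\hat z_j/\|\hat z_j\|$. Define the cap
$$\mathcal C_j=\{f\in\mathbb S(\mathcal X):\langle f,z_j\rangle\ge\sqrt{1-\gamma}\}.$$
Since $\langle f_j^0,z_j\rangle\ge\sqrt{1-\epsilon}$, the cap contains $f_j^0$ when $\epsilon\le\gamma$.

**Lemma 17.** *Every $f$ on the boundary of $\mathcal C_j$ satisfies*
$$F_g(f_j^0)-F_g(f)\ge\gamma\Big[h'\Big(\frac3{4w_j}\Big)-h'\Big(\frac1{4w_j}\Big)\Big]-2\Gamma\epsilon.$$

*Proof.* Here $p_j=1-\gamma$. The other clusters have total mass at most $\gamma$, and each has $p_i/w_i\le1/(4w_j)$. By (9) and the inequality $h(t)\le th'(t)$,
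$$F_g(f)\le w_jh\Big(\frac{1-\gamma}{w_j}\Big)+\gamma h'\Big(\frac1{4w_j}\Big)+\Gamma\epsilon.$$
By (9), the bounds $0\le h'\le\Gamma$, and convexity,
$$F_g(f_j^0)\ge w_jh\Big(\frac1{w_j}\Big)-\Gamma\epsilon\ge w_jh\Big(\frac{1-\gamma}{w_j}\Big)+\gamma h'\Big(\frac3{4w_j}\Big)-\Gamma\epsilon.$$
Subtracting gives the claim. ∎

**Lemma 18.** *Let $f$ be a local maximum of $F_g$ with $\|f-z_j\|\le\delta$. Suppose that $b>0$ and $M\ge1$ satisfy*
$$\tfrac12g''(y)\le\mu-b\ \text{ for }y^2\le\frac1{Mw_j},\qquad\tfrac12g''(y)\le\mu+Mb\ \text{ for all }y.$$
*If $(M+1)(2\epsilon+6M\rho\delta^2)<1$, then $F_g(\tilde f)<F_g(f)$ for every other $\tilde f\in\mathbb S(\mathcal X)$ with $\|\tilde f-z_j\|\le\delta$.*

*Proof.* Let $v=(\tilde f-f)/\|\tilde f-f\|$. By (12), $\mathbb E[g'(f)(\tilde f-f)]=-\mu\|\tilde f-f\|^2$. Taylor's theorem therefore gives
$$F_g(\tilde f)-F_g(f)=\|\tilde f-f\|^2\,\mathbb E\big[v^2\big(\tfrac12g''(y)-\mu\big)\big],$$
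where $y$ lies pointwise between $f$ and $\tilde f$. Let $H=\{\max(f^2,\tilde f^2)>1/(Mw_j)\}$. The last expectation is at most $-b+(M+1)b\|v\mathbf 1_H\|^2$.

Since $v\perp f+\tilde f$, we have $|\langle v,z_j\rangle|\le\delta$. By Markov's inequality, $H\setminus S_j$ contains at most a $2Mw_j\delta^2$ fraction of the vertices. Also $\bar v^2\le1/\min_iw_i$ everywhere. Hence $\|\bar v\mathbf 1_H\|^2\le\delta^2+2M\rho\delta^2$, and so $\|v\mathbf 1_H\|^2\le2\epsilon+6M\rho\delta^2$. The expectation is therefore negative. ∎

### 7.3 Fixed Contrasts

*Proof of Theorem 6.* Put $\ell=\ln k$, $K=\ln\ell$, $\ell^+=\ell+\ln(4\rho_0)$ and $\epsilon=c/\ell$. Asymptotic notation in this proof is uniform over embeddings, and may depend on $c$ and $\rho_0$. All weights lie in $[1/(\rho_0k),\rho_0/k]$.

*The contrast.* Let $\Psi$ solve $\Psi'=\frac{c_*}2\Phi(\Psi)$ with $\Psi(0)=0$. By (3), $\Psi(1)=1$. This is the equality case in the proof of Lemma 3. We follow this profile, and add extra curvature at the top few scales. Write $s^\circ$ for the point of $[0,\ell]$ nearest to $s$. Define $\psi(-\infty)=0$ and
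$$\psi'(s)=\max\Big\{\Psi'(s^\circ/\ell)\exp\big(-\operatorname{dist}(s,[-K,\ell^+])\big),\ K\exp\big(-\operatorname{dist}(s,[\ell-K,\ell^+])\big)\Big\}.$$
Integration gives $\psi(s)=\ell\,\Psi(s^\circ/\ell)+O(K^2)$. Thus $\Lambda:=\psi(\infty)=\ell+O(K^2)$, and $\epsilon\Lambda=c+o(1)$. For large $k$, Assumption 15 holds, and
$$2\psi'(s)\ge c_*\Phi(\psi(s)/\Lambda)-o(1)\ \text{ on }[-K,\ell^+],\qquad\psi'=K\ \text{ on }[\ell-K,\ell^+]. \tag{17}$$
Note that $s_j+\ln4\le\ell^+$ always holds.

*Location.* Let $f$ be a local maximum, and suppose first that $\max_jp_j\le K^{-1/2}$. The clusters with $p_j/w_j<K^{-1/2}$ have mass at most $K^{-1/2}$. By (10), those with $|\psi(s_j)-\mu|>\sqrt\ell$ have mass $O(K/\ell)$. For every remaining cluster, the interval $|s-s_j|\le\ln4$ lies in $[-K,\ell^+]$, and $\psi=\mu+o(\Lambda)$ on it. So (17) gives $2\kappa_j\ge c_*\Phi(\mu/\Lambda)-o(1)$. With balanced signs, (11) implies
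$$(c_*-o(1))\,\Phi(\mu/\Lambda)\le(c+o(1))\,\Phi(\mu/\Lambda),$$
which is false for large $k$.

Hence some $p_j$ exceeds $K^{-1/2}$. Then $s_j-\ln4\ge\ell-K$, so $\kappa_j=K$. By (16), $(1-p_j)^2=O(K^{-1/2})$. Thus $f$ is within distance $\delta_k=O(K^{-1/8})$ of $\pm z_j$.

*Existence.* The right side in Lemma 17 equals $\gamma K\ln3-O(1)$, which is positive for large $k$. The maximum of $F_g$ on $\mathcal C_j$ is therefore attained in the interior. It is a local maximum, and by the previous step it lies within $\delta_k$ of $z_j$.

*Uniqueness.* Let $f$ be a local maximum near $z_j$, and put $\ell_j=\ln(1/w_j)$. Since $s_j=\ell_j+o(1)$, inequality (10) gives $\mu=\psi(\ell_j)+o(K)$. If $\ln y^2\le\ell_j-4$, then
$$\tfrac12g''(y)\le\psi(\ell_j)-4K+2K\le\mu-K.$$
For all $y$, we have $\frac12g''(y)\le\Lambda+2K\le\mu+O(K)$. Lemma 18 thus applies with $b=K$ and a constant $M\ge\exp(4)$. If there were two local maxima near $z_j$, each would have a larger value than the other. Since $F_g$ is even, the same conclusions hold at $-z_j$. ∎

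*Proof of Proposition 9.* With $t=\exp(s)$,
$$\psi(s)=\ln\frac{1+t}{1+wt},\qquad\psi'(s)=\frac{(1-w)t}{(1+t)(1+wt)}.$$
Take $\Lambda=\ln(1/w)$ and $K=1$. We may assume $\epsilon\Lambda\le1/8$, since otherwise the claim is trivial for $C\ge3$. As $p_j/w_j\le1/w$, the number $\kappa_j$ is bounded below by a positive constant whenever $p_j/w_j\ge1/10$.

If some $p_j\ge1/4$, the claim follows from (16). Otherwise, note that the clusters with $p_j/w_j\ge1/10$ have mass at least $3/4$. With balanced signs, (11) bounds $\epsilon\Lambda$ below by a positive constant, and the claim is again trivial for large $C$. ∎

### 7.4 The Adaptive Objective

*Proof of Theorem 11.* For the contrast $g_\sigma$, with $x=\exp(s)/\sigma$,
$$\psi(s)=1-\frac1{(1+x)^2},\qquad\psi'(s)=\frac{2x}{(1+x)^3}.$$
Assumption 15 holds with $\Lambda=K=1$ and $\Gamma=3$, for every $\sigma$. All implied constants below are absolute, and $\epsilon_0$ is sufficiently small.

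*Location.* Let $f$ be a local maximum of $\Sigma$, and put $\sigma=\Sigma(f)$ and $x_j=p_j/(\sigma w_j)$. By (7), Proposition 16 applies to $g_\sigma$. By (9),
$$\frac12-3\epsilon\le\sum_jp_j\frac{x_j}{1+x_j}\le\frac12.$$
Thus the clusters with $x_j\ge1/3$ have mass at least $1/4-3\epsilon$, and those with $x_j\le3$ have mass at least $1/3-\epsilon$. By (10),
$$\tfrac7{16}-O(\sqrt\epsilon)\le\mu\le\tfrac{15}{16}+O(\sqrt\epsilon).$$
The values of $\psi$ at $x=1/4$ and $x=4$ are $9/25<7/16$ and $24/25>15/16$. Applying (10) again, the clusters with $x_j\notin[1/4,4]$ have mass $O(\epsilon)$.

On all other clusters, $\kappa_j$ is bounded below by a positive constant. So (11) gives
$$1-\tau^2-2\epsilon\le\sum_jp_j(\xi_j-\tau)^2=O(\epsilon).$$
With balanced signs, $\tau^2\le\max_jp_j$, and hence $\max_jp_j\ge1-O(\epsilon)$. This proves the first statement.

From now on, assume $\epsilon\le\epsilon_0/\rho$. Since $0\le h'\le1$, every unit $f$ satisfies $|F_{g_\sigma}(f)-F_{g_\sigma}(z_j)|\le2\|f-z_j\|$. Also $F_{g_\sigma}(z_j)=1/(1+\sigma w_j)$. Therefore
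$$\|f-z_j\|=O(\sqrt\epsilon)\quad\Longrightarrow\quad w_j\Sigma(f)=1+O(\sqrt\epsilon). \tag{18}$$

*Existence.* Apply Lemma 17 to $g_\sigma$ with $\sigma=\Sigma(f_j^0)$. By (18), the difference of derivatives in that lemma is at least a positive constant. Hence $F_{g_\sigma}<1/2$ on the boundary of $\mathcal C_j$, which means that $\Sigma<\Sigma(f_j^0)$ there. So $\Sigma$ has a local maximum inside $\mathcal C_j$. By the first statement, it is near $z_j$.

*Uniqueness.* Let $f$ be a local maximum near $z_j$, and put $\sigma=\Sigma(f)$. By (18) and (10), $\mu=3/4+O(\sqrt\epsilon)$. If $y^2\le1/(20w_j)$, then $x=y^2/\sigma\le1/15$, and $\frac12g''_\sigma(y)\le6x\le2/5$. Lemma 18 thus applies with $b=1/4$, $M=20$ and $\delta^2=C\epsilon$.

Any other local maximum $\tilde f$ near $z_j$ then has $F_{g_\sigma}(\tilde f)<1/2$, that is, $\Sigma(\tilde f)<\Sigma(f)$. Exchanging $f$ and $\tilde f$ gives a contradiction. Since $\Sigma$ is even, the same conclusions hold at $-z_j$. ∎

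## Appendix A: Facts About Convex Functions and Maxima

The first fact combines Lebesgue's theorem on monotone functions [11] with the representation of a convex function as the integral of its right derivative [12, Section 24].

**Fact 19.** *A nondecreasing function $y:[a,b]\to\mathbb R$ is differentiable almost everywhere, and $\int_a^by'\le y(b)-y(a)$. In particular, almost every $t>0$ is regular for an admissible contrast. At a regular point,*
$$h(t+x)=h(t)+h'(t)x+\tfrac12h''(t)x^2+o(x^2).$$

**Fact 20.** *Let $F(u,\theta)$ be continuous, with $u$ ranging over a sphere, and let $u_0$ be a strict local maximum of $F(\cdot,\theta_0)$. Every neighborhood of $u_0$ contains a local maximum of $F(\cdot,\theta)$ when $\theta$ is close enough to $\theta_0$.*

*Proof.* On a sufficiently small closed cap around $u_0$, the value at $u_0$ exceeds the maximum on the boundary. This inequality persists for nearby $\theta$, so the maximum over the cap is attained in its interior. ∎
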